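# Limits to the robustness of dual divergence estimators for censored survival data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the worst-case error of dual divergence estimators when $k=o(n)$ arbitrary records are added to a right censored sample of size $n$. We assume a smooth divergence, a regular model whose score is unbounded in the right tail, and continuous censoring with unbounded support. The estimator and its escort parameter then cannot both be accurate: above the level of the sampling error, their errors obey a product inequality. Power divergences attain its constant in the exponential model and, for accurate escorts, in models with concave log-likelihood. Under Koziol–Green censoring with uncensored proportion $p$, for a fixed divergence and an escort that stays $\sqrt n$-consistent, one record can cause an error of order $n^{-p/2}$. For exponential lifetimes and censoring, we show how displacing the escort restores the rate $n^{-1/2}$.

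## 1. Introduction

Lifetime data often contain a few erroneous records, to which likelihood methods are sensitive. One proposed remedy is the class of dual $\phi$-divergence estimators (D$\phi$DE's), which rests on the work of Keziou (2003), Liese and Vajda (2006) and Broniatowski and Keziou (2009). These estimators need no smoothing. They depend on a divergence and on an auxiliary parameter value, the escort.

Cherfi (2011a) extended them to right censored data through the Kaplan–Meier estimator. He showed that, with a preliminary estimate as escort, all divergences give the limit law of the approximate maximum likelihood estimator (AMLE) of Oakes (1986). He left open how to choose the divergence so as to add robustness. He also reported that under long-tailed contamination his estimators were less robust than those of Basu, Basu and Jones (2006).

The closest earlier results concern uncensored data. Toma and Broniatowski (2011) obtained bounded influence in scale models for a fixed escort lying on the proper side of the true value. They also showed that an exact escort gives the influence function of maximum likelihood. Cherfi (2011b) argued from empirical influence curves that a robust escort reconciles efficiency and robustness. Al Mohamad (2018) found in simulations that the D$\phi$DE can be worse than its robust escort. Roy et al. (2026) optimize variance against breakdown in a different class of divergence estimators, which have no escort. We know of no bound on the worst-case error of a D$\phi$DE with a data-dependent escort.

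This paper gives such a bound. Let $B_n$ and $D_n$ be the largest errors of the estimator and of its escort over all choices of $k$ added records. Let $\mu_n$ be the Kaplan–Meier mass that $k$ failures receive when they are placed beyond the data. For power divergences with index in $[-\Gamma_n,\Gamma_n]$ we prove, under the conditions of Section 3, that
$$
B_n(B_n+D_n)\ \ge\ (1-o_P(1))\,\frac{\mu_n}{e\,\Gamma_n},\tag{1.1}
$$
whenever the resulting bound on $B_n$ is of larger order than an explicit bound on the sampling error. The constant is sharp and does not depend on the model, the dimension or the censoring law. Other smooth divergences satisfy the same inequality with their own constant. Thus a more accurate escort forces a larger lower bound on the error of the estimator.

Two related effects are known. The Kaplan–Meier estimator moves censored mass to the right (Efron, 1967), and Salibian-Barrera and Yohai (2008) observed that this lowers breakdown points. In regression, leverage points cause biases of the order of the square root of the contamination (He and Simpson, 1993; Yohai and Zamar, 1997). Here an accurate escort makes a large lifetime act like a leverage point.

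Section 2 describes the estimators and the contamination. Section 3 contains the lower bound and its sharpness. Section 4 treats the choice of the escort, and Section 5 gives explicit rates under proportional censoring. Section 6 concludes, and the Appendix contains the proofs.

## 2. Dual divergences for contaminated censored data

Let $\{P_\theta:\theta\in\Theta\}$ have positive densities $p_\theta$ on $(0,\infty)$, with $\Theta$ open in a Euclidean space. Write $\ell_\theta=\log p_\theta$ and $s_\theta=\dot\ell_\theta$, where a dot denotes the gradient in the parameter. For the true value $\theta_0$, put $s=s_{\theta_0}$, $P_0=P_{\theta_0}$ and $S=1-P_0$. We identify measures with their distribution functions and write $Pg=\int g\,dP$.

The *clean sample* consists of $n$ independent copies of $Z=\min(X,Y)$ and $\delta=1_{\{X\le Y\}}$, where $X\sim P_0$ and $Y\sim G$ are independent. Put $\bar G=1-G$ and $\bar F=S\bar G$.

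A *contamination* $\omega$ is any list of $k=k_n\ge1$ records in $(0,\infty)\times\{0,1\}$. We denote by $\widehat P_n$ the Kaplan–Meier estimator of the clean sample and by $\widehat P^\omega$ that of all $n+k$ records. The *completed* estimator treats the last record as uncensored. All results hold for both versions, except Theorem 4, which uses the completed one.

Let $\phi\in\mathcal C^2(0,\infty)$ have $\phi''>0$, normalized by $\phi(1)=\phi'(1)=0$ and $\phi''(1)=1$. Its *weight* is
$$w(t)=e^{-2t}\phi''(e^{-t}).$$
For $\gamma\in\mathbb R$, let $\phi_\gamma$ be the normalized divergence function with weight $t\mapsto w(\gamma t)$. Then $\phi_1=\phi$. When $w(t)=e^{-t}$, the $\phi_\gamma$ are the usual power divergences.

The D$\phi$DE with index $\gamma$ and escort $\theta$ maximizes the criterion $\alpha\mapsto\widehat P^\omega h(\theta,\alpha)$, where
$$
h(\theta,\alpha)=\int\phi_\gamma'\Big(\frac{p_\theta}{p_\alpha}\Big)dP_\theta-\frac{p_\theta}{p_\alpha}\phi_\gamma'\Big(\frac{p_\theta}{p_\alpha}\Big)+\phi_\gamma\Big(\frac{p_\theta}{p_\alpha}\Big).
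$$
Differentiation in $\alpha$ gives the estimating equation
$$
\Psi^\omega(\gamma,\theta,\alpha):=\widehat P^\omega(\psi-P_\alpha\psi)=0,\qquad \psi=w\big(\gamma(\ell_\alpha-\ell_\theta)\big)\,s_\alpha .\tag{2.1}
$$
The case $\gamma=0$ defines the AMLE.

A *procedure* is any rule that assigns to the contaminated sample an index $\gamma^\omega$, an escort $\theta^\omega$ and a root $\alpha^\omega$ of (2.1). This covers interior local and global maxima and every data-driven tuning. Its worst-case errors are
$$
B_n=\sup_\omega\|\alpha^\omega-\theta_0\|,\qquad D_n=\sup_\omega\|\theta^\omega-\theta_0\|,
$$
with $B_n=\infty$ if some $\omega$ leaves no root. Both are functions of the clean sample. Outer probability is understood where necessary.

Finally, order the clean sample and define
$$
\widetilde S(x)=\prod_{i:\,Z_{(i)}\le x}\Big(1-\frac{\delta_{(i)}}{n-i+1+k}\Big),\qquad \mu_n=\widetilde S(\infty).\tag{2.2}
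$$

## 3. Asymptotic properties

We assume that the Fisher information at $\theta_0$ is finite and nonsingular, and we change the parameter linearly so that it equals the identity $I$. Errors are thus measured in the Fisher norm. Put
$$\varrho=(1+|\gamma|)\big(\|\theta-\theta_0\|+\|\alpha-\theta_0\|\big).$$
We use the following conditions, for some $\eta>0$.

**(C.0)** $G$ is a continuous distribution on $(0,\infty)$, $\bar G(x)>0$ for all $x$, and $\varepsilon_n:=k/n\to0$.

**(C.1)** $\ell_\alpha(x)$ is $\mathcal C^1$ in $\alpha$. The functions $\|\psi\|(p_\beta+\|\dot p_\beta\|)$, for $\varrho\le\eta$ and $\|\beta-\theta_0\|\le\eta$, have a common integrable majorant.

**(C.2)** For $\varrho\le\eta$, $\psi$ is locally absolutely continuous in $x$ and $\|\psi'\|\le L$, where $\int_0^\infty L\sqrt{P_0S}\,dx<\infty$.

**(C.3)** As $x\to\infty$, $\|s(x)\|\to\infty$ and, for each $c>0$,
$$\sup\big\{\|s_\beta(x)-s(x)\|:\ \|\beta-\theta_0\|\le c/\|s(x)\|\big\}=o(\|s(x)\|).$$

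Condition (C.1) justifies the differentiation leading to (2.1). Condition (C.3) excludes models with bounded score. Conditions (C.1–3) do not involve $G$, so the censoring may be arbitrarily heavy. They hold in the exponential, gamma and lognormal models whenever
$$w\in\mathcal C^1\quad\text{and}\quad w(t)+|w'(t)|\le Ce^{C|t|},\tag{3.1}$$
which includes the power divergences. They hold in the Weibull model if, in addition, $w$ and $w'$ are bounded. See Section A.8.

Define $\tau_n$ by $\bar F(\tau_n)=\varepsilon_n$, and put
$$m_n=S(\tau_n)=\frac{\varepsilon_n}{\bar G(\tau_n)},$$
$$
r_n=m_n+\frac1{\sqrt n}+\frac1{\sqrt n}\int_0^{\tau_n}L\sqrt{P_0S/\bar G}\,dx+\int_0^\infty LP_0\min(m_n,S)\,dx .
$$
The number $r_n$ bounds the sampling error in (2.1). Lemmas 2 and 3 show that
$$\mu_n=O_P(m_n),\qquad m_n=O_P(\mu_n),\qquad r_n=o(\sqrt{m_n}).\tag{3.2}$$
Note that $m_n\to0$ and $m_n/\varepsilon_n\to\infty$.

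The divergence enters through the constants
$$\kappa=\sup_{t>0}\ t\min_{|u|\le t}w(u)>0,\qquad \bar\kappa=\sup_{t>0}\ t\,w(t).$$
They coincide when $w$ is nonincreasing, and both equal $1/e$ for $w(t)=e^{-t}$.

### 3.1. The lower bound

**Theorem 1.** *Assume (C.0–3). Let $0<K<\kappa$, and let $\Gamma_n$ be constants with $\inf_n\Gamma_n>0$.*

*(a) Let $b_n>0$ and $d_n\ge0$ be functions of the clean sample such that*
$$\Gamma_n(b_n+d_n)\,r_n=o_P(m_n),\qquad \mathbb P\{\Gamma_nb_n(b_n+d_n)\le K\mu_n\}\to1.$$
*With probability tending to one there is a point $x_n$ such that, after $k$ copies of $(x_n,1)$ are added, (2.1) has no solution with*
$$|\gamma|\le\Gamma_n,\qquad\|\theta-\theta_0\|\le d_n,\qquad\|\alpha-\theta_0\|\le b_n.$$

*(b) Every procedure with $|\gamma^\omega|\le\Gamma_n$ and*
$$\Gamma_nr_n(r_n+D_n)=o_P(m_n)\tag{3.3}$$
*satisfies $\mathbb P\{\Gamma_nB_n(B_n+D_n)>K\mu_n\}\to1$.*

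By (3.2), condition (3.3) is automatic if $\Gamma_n$ is bounded and $D_n=O_P(\sqrt{m_n})$. In that case $B_n$ is at least of order $\sqrt{m_n}$. Since $nm_n\to\infty$, **a single record destroys $\sqrt n$-consistency, however light the censoring allowed by (C.0).**

### 3.2. Sharpness

In Theorems 2 and 3 the index $\gamma_n$ is nonrandom, with $\inf_n\gamma_n>0$. A root is called *nearby* if $\gamma_n\|\alpha-\theta^\omega\|\le\eta_0$, where $\eta_0$ is a sufficiently small constant.

**Theorem 2.** *Assume (C.0–2) and $\bar\kappa<\infty$. Suppose that, on a fixed ball around $\theta_0$, $\ell_\alpha(x)$ is concave in $\alpha$ for every $x$. Let $\gamma_n(r_n^2+D_n^2)=o_P(m_n)$. With probability tending to one, for every $\omega$ some nearby root is a local maximum of the criterion. Every selection of nearby roots satisfies*
$$\gamma_nB_n^2\le(\bar\kappa+o_P(1))\,\mu_n .$$
*If also (C.3) holds and $w$ is nonincreasing, then $\gamma_nB_n^2/\mu_n\to\kappa$ in probability.*

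The four models above have concave log-likelihoods in the parametrizations of Section A.8. Under the assumptions of the theorem, the power divergence of fixed index $\gamma>0$ has the exact worst-case error
$$B_n=(1+o_P(1))\sqrt{\frac{\mu_n}{e\gamma}}.$$

## 4. Choice of the escort parameter

In this section $p_\theta(x)=\theta e^{-\theta x}$, so that $\|\alpha-\theta_0\|=|\alpha/\theta_0-1|$. We assume (C.0) and (3.1).

Cherfi (2011a) takes the AMLE as escort. Its worst-case error does not tend to zero, but Theorem 1(a) still applies.

**Corollary 1.** *Fix the divergence, let $k=1$, and take the AMLE of the contaminated sample as escort. There is $c>0$ such that, with probability tending to one, a suitable added record puts every root of (2.1) at distance more than $c\sqrt{\mu_n}$ from $\theta_0$. The same record changes the maximum likelihood estimator $\sum\delta_i/\sum Z_i$ by only $o_P(n^{-1/2})$.*

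Now let $\widetilde\theta^\omega=\log2/\operatorname{median}(\widehat P^\omega)$. Its worst-case error is $O_P(n^{-1/2}+\varepsilon_n)$, as shown in Section A.5. By Theorem 1, a D$\phi$DE with this escort and a fixed divergence has a strictly slower worst-case rate than the escort itself.

We therefore displace the escort towards lighter tails. This is the side on which Toma and Broniatowski (2011) obtain bounded influence. The next theorem shows that the whole trade-off in Theorem 1 is then attained.

**Theorem 3.** *Let $\bar\kappa<\infty$ and $\theta^\omega=(1+d_n)\widetilde\theta^\omega$, with constants $d_n\ge0$ such that $\gamma_n(d_n+r_n)\to0$. Define $b_n^*>0$ by $\gamma_nb_n^*(b_n^*+d_n)=\bar\kappa\mu_n$. With probability tending to one, for every $\omega$ some nearby root is a local maximum. Every selection of nearby roots satisfies*
$$B_n\le(1+o_P(1))\,b_n^*+O_P(r_n).$$
*If also $w$ is nonincreasing and $\gamma_nr_n(r_n+d_n)=o(m_n)$, then*
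$$\gamma_nB_n(B_n+D_n)/\mu_n\to\kappa\quad\text{in probability}.$$

A restriction such as (3.3) is needed in Theorem 1, because an inconsistent escort can remove the dependence on $\mu_n$ altogether.

**Theorem 4.** *Suppose that $\bar G(x)\ge c_0e^{-c\theta_0x}$ for some $c_0,c>0$. Use the completed Kaplan–Meier estimator, the power divergence of fixed index $\gamma>0$, and the escort $(1+d)\widetilde\theta^\omega$ with fixed $d>c/\gamma$. For small $\eta_0>0$, with probability tending to one, for every $\omega$ the criterion has a local maximum in $|\alpha/\widetilde\theta^\omega-1|\le\eta_0$. Every selection of roots in this interval satisfies*
$$B_n=O_P(n^{-1/2}+k/n).$$

## 5. Proportional censoring

In the model of Koziol and Green (1976), $\bar G=S^{(1-p)/p}$, where $p=\mathbb P(\delta=1)\in(0,1)$. Then $m_n=(k/n)^p$. Throughout this section $k$ is fixed.

**Corollary 2.** *Assume this censoring and (C.1–3). Use the fixed divergence $\phi$ and an escort with $D_n=o_P(n^{-p/2})$. Then $n^{p/2}B_n$ is bounded away from zero in probability. Under all the assumptions of Theorem 2, including those of its last sentence, nearby roots satisfy*
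$$
n^{p/2}B_n\overset{d}{\longrightarrow}\sqrt{\kappa W},\qquad W=\lim_{n\to\infty}n^p\prod_{j=1}^n\Big(1-\frac{\beta_j}{j+k}\Big).
$$
*Here the $\beta_j$ are independent Bernoulli$(p)$ variables, and $0<W<\infty$ almost surely.*

The simulations of Cherfi (2011a) use exponential lifetimes and exponential censoring. For this design we can locate the threshold at which tuning restores the parametric rate.

**Corollary 3.** *Assume exponential lifetimes and censoring, and use power divergences. Let $\inf_n\gamma_n>0$, $d_n\ge n^{-1/2}$ and $\gamma_nd_n=O(n^{-a})$ for some $a>0$. Put $q_n=n^{p-1/2}\gamma_nd_n$.*

1. *If $q_n\to0$, every procedure with $|\gamma^\omega|\le\gamma_n$ and $D_n=O_P(d_n)$ has $\sqrt nB_n\to\infty$ in probability. This case always occurs when $p\le1/2$.*
2. *If $\liminf q_n>0$, the procedure of Theorem 3 has $B_n=O_P(n^{-1/2})$.*
3. *If $q_n\to\infty$ and $\sqrt nd_n\to\infty$, that procedure differs from the AMLE of the clean sample by $o_P(n^{-1/2})$, uniformly in $\omega$.*

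Thus, for $p>1/2$ and a $\sqrt n$-consistent escort, the index must grow at least like $n^{1-p}$. The exponent is the proportion of censoring. The table gives the orders for the two censoring levels of Cherfi (2011a) and for a heavier one.

| Censoring | Error with fixed $\gamma>0$ and $\sqrt n$-consistent escort | Least index restoring $n^{-1/2}$ with such an escort | Least displacement restoring $n^{-1/2}$ with fixed $\gamma>0$ |
|---|---|---|---|
| 10% | $n^{-0.45}$ | $n^{0.1}$ | $n^{-0.4}$ |
| 20% | $n^{-0.40}$ | $n^{0.2}$ | $n^{-0.3}$ |
| 40% | $n^{-0.30}$ | $n^{0.4}$ | $n^{-0.1}$ |

## 6. Concluding remarks

The limit theorems of Cherfi (2011a) concern clean samples, and our results do not contradict them. They show that, under (C.0–3) and with an accurate escort, no fixed divergence preserves those limit laws against one added record. The reason is that a record is downweighted only when $p_\alpha$ and $p_\theta$ differ appreciably at it. If both parameters are close to $\theta_0$, this happens only where the score is already very large.

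The lower bound applies to every root of the estimating equation. The upper bounds concern roots near a preliminary estimate and make no claim about global maxima. Nonsmooth divergences and a fixed positive fraction of outliers are not treated.

## Appendix A. Proofs

We drop the index $n$ from $\varepsilon,\tau,m,\mu,r$. Constants $C$ may change from line to line. All $O_P$ and $o_P$ terms are uniform in $\omega$ and in the parameters under consideration.

Let $R(x)=\#\{i\le n:Z_i\ge x\}$, let $x_0$ be the median of $P_0$, and let $\widehat P_n^*$ be the completed estimator of the clean sample. Let $\widetilde P$ be the measure with distribution function $1-\widetilde S$. Its total mass is $1-\mu$.

### A.1. Preliminary lemmas

**Lemma 1.** *For every $\omega$, $\widehat P^\omega=\widetilde P+\nu$, where $\nu$ is a nonnegative measure of mass at most $\mu$, and*
$$\nu((0,x])\le\frac{k\,\widetilde S(x)}{R(x+)+k}.\tag{A.1}$$
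*Moreover $\widetilde P\le\widehat P_n$. If all added records are uncensored, no clean record has more weight under $\widehat P^\omega$ than under $\widehat P_n^*$.*

*Proof.* Order the $n+k$ records, putting failures first at ties. Let $a_j$ be the number of records in position $j$ or later. By telescoping, the weight of an uncensored record is
$$\frac1{n+k}\prod_j\frac{a_j}{a_j-1},\tag{A.2}$$
where the product runs over the censored records that precede it.

For a clean record at $z$ we have $R(z)\le a_j\le R(z)+k$. The factor $a/(a-1)$ exceeds one and decreases in $a$. Hence every clean weight is smallest when all added records come last, and it is then its weight under $\widetilde P$. This gives $\nu\ge0$. The mass of $\nu$ is at most $\mu$ because that of $\widehat P^\omega$ is at most one. If all added records are uncensored, they contribute no factors to (A.2), and $a_j\ge R(z)$ gives the last two assertions.

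It suffices to prove (A.1) for the completed version, which is the larger, and for $R(x+)\ge1$, since otherwise the right side equals $\mu$. The completed mass of $(x,\infty)$ is the number of records beyond $x$ times (A.2), with the product taken over censored records in $(0,x]$. By the same comparison, this is at least $\widetilde S(x)R(x+)/(R(x+)+k)$. Subtracting from $\widetilde S(x)$ gives (A.1). ∎

The next proof adapts the martingale method of Gill (1980).

**Lemma 2.** *Under (C.0), $\mu/m$ and $m/\mu$ are bounded in probability. For every $\lambda>0$ there are a constant $C$ and events $E_n$ of probability at least $1-\lambda$ such that, for large $n$,*
$$\widehat P_n^*((x,\infty))\le CS(x)\quad\text{on }E_n,\text{ for all }x,\tag{A.3}$$
$$\mathbb E\big[1_{E_n}|\widetilde S(x)-S(x)|\big]\le C\sqrt{\frac{P_0(x)S(x)}{n\bar G(x)}}+\frac{C\varepsilon P_0(x)}{\bar G(x)}\quad\text{for }x\le\tau,\tag{A.4}$$
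$$\mathbb E\big[1_{E_n}\sup_\omega|\widehat P^\omega(x)-P_0(x)|\big]\le \frac{C(n^{-1/2}+\varepsilon)}{\bar G(x)}\quad\text{for all }x.\tag{A.5}$$

*Proof.* At the point where $n\bar F(x)=2^j$, Chebyshev's inequality gives $\mathbb P\{R(x+)<2^{j-1}\}\le2^{2-j}$. Sum over $j\ge j_0$, and use monotonicity and $k\ge1$. This yields
$$\sup_x\frac{n\bar F(x)}{R(x+)+k}=O_P(1).\tag{A.6}$$

Let $\Lambda=-\log S$. The process $M(x)=\#\{i:Z_i\le x,\ \delta_i=1\}-\int_0^xR\,d\Lambda$ is a martingale with predictable variation $\int_0^xR\,d\Lambda$. Put
$$U=\int_0^\cdot\frac{dM}{R+k},\qquad A=\int_0^\cdot\frac{k\,d\Lambda}{R+k},\qquad\rho=\widetilde S/S .$$
Then
$$d\rho=-\rho_-\,dU+\rho_-\,dA.\tag{A.7}$$
Hence $V=\rho e^{-A}$, the stochastic exponential of $-U$, is a positive local martingale starting at one, and $\sup V=O_P(1)$. The same argument with $k=0$, stopped at $Z_{(n)}$, gives a nonnegative local martingale and proves (A.3).

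Next,
$$\int_0^x\frac{d\Lambda}{\bar F}\le\frac1{\bar G(x)}\int_0^x\frac{dP_0}{S^2}=\frac{P_0(x)}{\bar F(x)}.\tag{A.8}$$
Together with (A.6), this gives $A(\tau)=O_P(1)$. Therefore $\sup_{x\le\tau}\rho(x)=O_P(1)$ and $\mu\le\widetilde S(\tau)=O_P(m)$.

The jumps of $U$ are distinct numbers of the form $1/(j+k)\le1/2$, so their squares sum to at most one. Thus $\mathbb EU(\tau)^2\le1$. Since $\log(1-u)\ge-u-u^2$ on $[0,1/2]$, we also have $\log V(\tau)\ge-U(\tau)-1$. Finally,
$$\mu\ge\widetilde S(\tau)\frac{k}{R(\tau)+k}\ge mV(\tau)\frac k{R(\tau)+k},\qquad\mathbb ER(\tau)=k.$$
Hence $m/\mu=O_P(1)$.

Let $E_n$ be the event on which (A.3) holds, the supremum in (A.6) is at most $C$, and $\rho\le C$ on $[0,\tau]$. The indicator of $\{\rho_-\le C,\ R+k\ge n\bar F/C\}$ is predictable, and on $E_n$ it equals one throughout $[0,\tau]$. Insert it in both terms of (A.7) and integrate up to $x\le\tau$. By (A.8), the martingale term has second moment at most $C^3P_0(x)/(n\bar F(x))$, and the other term is at most $C^2\varepsilon P_0(x)/\bar F(x)$. Multiplying by $S(x)$ proves (A.4).

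For $x\le\tau$, (A.1) gives $\nu((0,x])\le C^2\varepsilon/\bar G(x)$ on $E_n$, so (A.5) follows from (A.4). For $x>\tau$, both $1-\widehat P^\omega(x)$ and $S(x)$ lie in $[0,Cm]$ on $E_n$, and $m\le\varepsilon/\bar G(x)$. ∎

**Lemma 3.** *Under (C.0–2), $r=o(\sqrt m)$ and, uniformly for $\varrho\le\eta$,*
$$\Psi^\omega=-J(\alpha-\theta_0)+\nu\psi+O_P(r),\tag{A.9}$$
*where the nonrandom matrix $J=J(\gamma,\theta,\alpha)$ tends to $I$ as $\varrho\to0$.*

*Proof.* We have $1/n\le m\bar G(\tau)$ and $\bar G(\tau)\to0$. After division by $\sqrt m$, the two integral terms in $r$ have integrands that tend to zero pointwise and are bounded by $L\sqrt{P_0S}$. Dominated convergence gives $r=o(\sqrt m)$.

Put $\Delta=\widetilde P-P_0$. Then
$$\Psi^\omega=(P_0-P_\alpha)\psi+\nu\psi+\Delta\psi+(1-\widehat P^\omega1)P_\alpha\psi.\tag{A.10}$$
The last term is $O(\mu)$ by (C.1) and Lemma 1. The first equals $-J(\alpha-\theta_0)$, with
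$$J=\int_0^1\!\!\int\psi\,\dot p_{\theta_0+u(\alpha-\theta_0)}^\top\,dx\,du .$$
As $\varrho\to0$, $\psi\to s$ pointwise, so $J\to I$ by (C.1).

Since $\Delta$ has total mass $-\mu$, Fubini's theorem gives
$$\Delta\psi=-\mu\psi(x_0)-\int_0^{x_0}\Delta((0,x])\,\psi'\,dx+\int_{x_0}^\infty\Delta((x,\infty))\,\psi'\,dx.$$
Here $\Delta((0,x])=S-\widetilde S$ and $\Delta((x,\infty))=\widetilde S-S-\mu$. For $x>\tau$ we use instead $\widetilde P\le\widehat P_n^*$ and (A.3). On $E_n$ this gives
$$
\|\Delta\psi\|\le\mu\|\psi(x_0)\|+\mu\int_{x_0}^\tau L+\int_0^\tau L\,|\widetilde S-S|+C\int_\tau^\infty LS.\tag{A.11}
$$
The value $\psi(x_0)$ is bounded for $\varrho\le\eta$. Also $P_0\ge1/2$ beyond $x_0$, and $\varepsilon/\bar G\le m$ on $(0,\tau]$. By (A.4), the right side of (A.11) is therefore $O_P(r)$. ∎

### A.2. Proof of Theorem 1

(a) Write $w_t=\min_{|u|\le t}w(u)$, and choose $0<t_1<t_2<t$ with $t_1w_t>K$. Put $u_n=\Gamma_n(b_n+d_n)$. Since $r\ge m$, the hypothesis gives $u_n=o_P(1)$. Hence $\varrho=o_P(1)$ throughout the region in the statement.

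*Choice of the point.* The function $\|s\|$ is continuous and tends to infinity. With probability tending to one we can therefore choose $x_n>x_0$, distinct from the observations, with
$$t_1<u_n\|s(x_n)\|<t_2.\tag{A.12}$$

Fix $\lambda\in(0,1)$ and define $y_n>\tau$ by $S(y_n)=\lambda m$. On $[x_0,y_n]$ we have $P_0\min(m,S)\ge\lambda m/2$. Since $\|s'\|\le L$,
$$\sup_{[x_0,y_n]}\|s\|\le\|s(x_0)\|+\frac{2r}{\lambda m}=o_P(1/u_n).$$
Thus $x_n>y_n$ with probability tending to one. Moreover $\mathbb ER(y_n)=n\lambda m\bar G(y_n)\le\lambda k$. As $\lambda$ is arbitrary, $R(x_n)=o_P(k)$.

*The measure $\nu$.* Add $k$ copies of $(x_n,1)$. Then $\nu$ vanishes on $(0,x_n)$, and
$$\nu(\{x_n\})=\widetilde S(x_n)\frac k{R(x_n)+k}\ge(1-o_P(1))\,\mu .$$
Beyond $x_n$ we have $\nu\le\widehat P_n^*$ by Lemma 1. Using $\|\psi(x)\|\le C+\int_{x_0}^xL$ and (A.3), we obtain
$$\int_{(x_n,\infty)}\|\psi\|\,d\nu=O_P\Big(m+m\int_{x_0}^\tau L+\int_\tau^\infty LS\Big)=O_P(r).\tag{A.13}$$

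*The weight at $x_n$.* Every $\beta$ on the segment from $\theta$ to $\alpha$ satisfies
$$\|\beta-\theta_0\|\le b_n+d_n\le \frac{t_2}{\Gamma_n\|s(x_n)\|}.$$
Since $x_n\to\infty$ in probability, (C.3) gives $\|s_\beta(x_n)\|=(1+o_P(1))\|s(x_n)\|$. By (A.12), with probability tending to one,
$$|\gamma(\ell_\alpha-\ell_\theta)(x_n)|\le(1+o_P(1))\,t_2\le t.$$
Consequently $\|\psi(x_n)\|\ge(t_1w_t-o_P(1))/u_n$.

*Conclusion.* We have $b_n\le K\mu/u_n$ and $r=o_P(\mu/u_n)$. Hence (A.9) gives, uniformly in the region,
$$\|\Psi^\omega\|\ge\big(t_1w_t-K-o_P(1)\big)\frac{\mu}{u_n}.$$
The right side is positive with probability tending to one.

(b) Take $d_n=D_n$, and let $b_n>0$ solve $\Gamma_nb_n(b_n+D_n)=K\mu$. Then $\Gamma_nb_nr\le\sqrt{K\mu\Gamma_nr^2}=o_P(m)$, so by (3.3) part (a) applies. For the contamination that it provides, $\|\alpha^\omega-\theta_0\|>b_n$. Hence $B_n>b_n$. ∎

### A.3. Proof of Theorem 2

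Concavity gives $(\alpha-\theta)^\top s_\alpha\le\ell_\alpha-\ell_\theta$. Since $w>0$ and $tw(t)\le\bar\kappa$ for all real $t$, Lemma 1 yields
$$(\alpha-\theta)^\top\nu\psi\le\bar\kappa\mu/\gamma_n.\tag{A.14}$$

Put $v_n=\sqrt{\mu/\gamma_n}$. By hypothesis $r+D_n=o_P(v_n)$. Also $\gamma_nm\to0$ because $r\ge m$, so $\gamma_nv_n=o_P(1)$. For small $\eta_0$, with probability tending to one, we thus have $\varrho\le\eta$ and $\|J-I\|\le1/2$ whenever $\gamma_n\|\alpha-\theta^\omega\|\le\eta_0$.

With $v=\|\alpha-\theta^\omega\|$, (A.9) and (A.14) give
$$(\alpha-\theta^\omega)^\top\Psi^\omega\le-(1-\|J-I\|)\,v^2+v\,o_P(v_n)+\bar\kappa v_n^2.\tag{A.15}$$
The right side is negative on the sphere $v^2=4\bar\kappa v_n^2$. The maximum of the criterion over the corresponding ball is therefore interior, and it is a nearby root.

At any nearby root the left side of (A.15) vanishes. This gives first $v=O_P(v_n)$, hence $\varrho=o_P(1)$ and $J=I+o_P(1)$. A second use of (A.15) gives $v^2\le(\bar\kappa+o_P(1))v_n^2$. As $D_n=o_P(v_n)$, the upper bound follows. Theorem 1(b) supplies the matching lower bound. ∎

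### A.4. Proof of Corollary 1

In the exponential model we rescale time so that $\theta_0=1$. Then $s_\alpha(x)=1/\alpha-x$, and the AMLE $\widehat\theta$ computed from a measure $P$ satisfies
$$\widehat\theta-1=\frac{Ps}{P1-Ps}.\tag{A.16}$$

Take $\Gamma_n=1$, and $K,t$ as in Section A.2. Let $d_n=2\sqrt{t\mu}$ and $b_n=c\sqrt\mu$, where $c(c+2\sqrt t)=K$. By (3.2), Theorem 1(a) applies.

By (A.12), $\mu|s(x_n)|\le\mu t/d_n=d_n/4$. By (A.11) and (A.13), $|\widehat P^\omega s|\le d_n/4+O_P(r)$. Then (A.16) shows that the escort lies within $d_n$ of $1$ with probability tending to one. Hence no root lies within $b_n$ of $1$.

Finally $x_n=O_P(m^{-1/2})$, so the maximum likelihood estimator changes by $O_P(n^{-1}m^{-1/2})$. This is $o_P(n^{-1/2})$ because $nm\to\infty$. ∎

### A.5. Proof of Theorem 3

Apply (A.5) and Markov's inequality at the two points $\log2\pm c(n^{-1/2}+\varepsilon)$, with $c$ large. This gives
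$$\sup_\omega|\widetilde\theta^\omega-1|=O_P(n^{-1/2}+\varepsilon).$$
Hence $\theta^\omega=1+d_n+O_P(r)$. For small $\eta_0$, with probability tending to one, $1/2\le J\le3/2$ on the interval $\gamma_n|\alpha-\theta^\omega|\le\eta_0$. We work on this interval.

The function $\psi$ is negative for $x>1/\alpha$ and uniformly bounded for $x\le1/\alpha$. Therefore
$$\nu\psi\le C\mu.\tag{A.17}$$
By (A.9), (A.14) and (A.17), there is a positive variable $\xi_n=O_P(r)$ with the following two properties.

First, $\Psi^\omega<0$ for $\alpha>1+\xi_n$. Second, for $\alpha=1-b$ with $b>\xi_n$,
$$\Psi^\omega\ge Jb-\xi_n-\frac{\bar\kappa\mu}{\gamma_n(b+d_n-\xi_n)}.$$
The fraction is at most $b_n^*$ when $b\ge b_n^*+\xi_n$. Thus $\Psi^\omega>0$ when $b>\max(1,1/J)(b_n^*+\xi_n)$.

We have $\gamma_nb_n^*\le\sqrt{\bar\kappa\gamma_n\mu}=o_P(1)$ and $\gamma_n\xi_n=o_P(1)$. So $\Psi^\omega$ passes from positive to negative inside the interval, which gives a local maximum. All roots in the interval have $\varrho=o_P(1)$, hence $J=1+o_P(1)$, and the bound on $B_n$ follows.

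Under the additional assumptions, $r=o_P(b_n^*)$. Since $D_n=d_n+O_P(r)$, we obtain $\gamma_nB_n(B_n+D_n)\le(\kappa+o_P(1))\mu$. Condition (3.3) holds, so Theorem 1(b) gives the reverse inequality. ∎

### A.6. Proof of Theorem 4

Here
$$\psi(x)=(\theta/\alpha)^\gamma e^{-\gamma(\theta-\alpha)x}(1/\alpha-x).$$
For $(\theta,\alpha)$ near $(1+d,1)$ we have $|\psi'(x)|\le Ce^{-c'x}$ for some $c'>c$. Both $\widehat P^\omega$ and $P_0$ are probability measures. Integration by parts and (A.5) therefore give
$$|(\widehat P^\omega-P_0)\psi|\le C\int_0^\infty e^{-c'x}\sup_\omega|\widehat P^\omega(x)-P_0(x)|\,dx=O_P(n^{-1/2}+\varepsilon).$$
Thus $\Psi^\omega=-J(\alpha-1)+O_P(n^{-1/2}+\varepsilon)$, with $J$ defined as in Lemma 3. As $(\theta,\alpha)\to(1+d,1)$,
$$J\to\int_0^\infty(1+d)^\gamma e^{-\gamma dx}(1-x)^2e^{-x}\,dx>0.$$
Since $\widetilde\theta^\omega\to1$ in probability uniformly in $\omega$, this gives both the sign change and the bound on the roots. ∎

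### A.7. Proofs of Corollaries 2 and 3

Under proportional censoring, $\mathbb P(Z>x,\delta=1)=p\bar F(x)$. So $\delta$ is independent of $Z$, and by (2.2) $\mu$ has the law of $\prod_{j\le n}(1-\beta_j/(j+k))$. The logarithm of $n^p$ times this product is
$$p\Big(\log n-\sum_{j\le n}\frac1{j+k}\Big)-\sum_{j\le n}\frac{\beta_j-p}{j+k}+\sum_{j\le n}O(j^{-2}).$$
Each of the three terms converges almost surely, the second because its variances are summable. Corollary 2 now follows from Theorems 1 and 2.

For Corollary 3, Section A.8 allows $L(x)=Ce^{\zeta x}$ with $\zeta>0$ arbitrarily small. We have $e^{-\tau}=m$. The function $n^{-1/2}L\sqrt{S/\bar G}$ is an exponential, nonconstant for small $\zeta$. It is $O(n^{-1/2})$ at $0$ and $O(m^{1-\zeta})$ at $\tau$. The last integral in $r$ is $O(m^{1-\zeta})$. Hence
$$r=O(n^{-1/2}+m^{1-\zeta}),\qquad m\asymp n^{-p}.$$

*Part 1.* Choose $\zeta<a$. Then $\gamma_nd_nn^{-1/2}=q_nn^{-p}=o(m)$ and $\gamma_nd_nr=o(m)$. For any fixed $c>0$, Theorem 1(a) applies with $\Gamma_n=\gamma_n$ and radii $cn^{-1/2}$ and $cd_n$. Thus $\mathbb P\{B_n\le cn^{-1/2},\ D_n\le cd_n\}\to0$, which proves the claim.

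*Part 2.* The assumptions force $p>1/2$, so $r=O(n^{-1/2})$ for small $\zeta$. Theorem 3 applies, and
$$b_n^*\le\frac{\bar\kappa\mu}{\gamma_nd_n}=O_P(n^{-1/2}/q_n).$$

*Part 3.* By Part 2, $\theta^\omega-\alpha^\omega=(1+o_P(1))d_n$. Then (A.14) and (A.17) give $\nu\psi=o_P(n^{-1/2})$ at the root.

Since $|\gamma(\ell_\alpha-\ell_\theta)(x)|\le C\varrho(1+x)$, differentiation shows that, for small $\varrho$,
$$|(\psi-s)(x_0)|\le C\varrho,\qquad|(\psi-s)'(x)|\le C\varrho\,e^{\zeta x}.$$
At the root $\varrho=o_P(1)$, so (A.11) applied to $\psi-s$ gives $\Delta(\psi-s)=o_P(n^{-1/2})$. As $P_0s=0$, (A.10) becomes
$$\alpha^\omega-1=\widetilde Ps+o_P(n^{-1/2}).$$

The measure $\widehat P_n-\widetilde P$ is nonnegative, has mass at most $\mu$, and is supported in $[0,Z_{(n)}]$, where $Z_{(n)}=O_P(\log n)$. Hence $\widehat P_ns=\widetilde Ps+o_P(n^{-1/2})$, and both are $O_P(n^{-1/2})$. Formula (A.16) completes the proof. ∎

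### A.8. Verification of the conditions

Consider an exponential family in its natural parametrization, with a $\mathcal C^1$ sufficient statistic $T$. The log-likelihood is concave, and $s_\beta-s$ does not depend on $x$. Hence (C.3) holds if $\|T(x)\|\to\infty$.

For $\varrho\le\eta$ we have $|\gamma(\ell_\alpha-\ell_\theta)|\le C\eta(1+\|T\|)$. Under (3.1), therefore,
$$\|\psi\|\le C(1+\|T\|)e^{C\eta\|T\|},\qquad\|\psi'\|\le C\|T'\|(1+\|T\|)e^{C\eta\|T\|},$$
with $C$ independent of small $\eta$. Condition (C.1) follows because $\|T\|$ has an exponential moment. For $T=x$, $T=(x,\log x)$ and $T=(\log x,\log^2x)$, the second bound is integrable against $\sqrt{P_0S}$ when $\eta$ is small. This proves (C.2) for the exponential, gamma and lognormal models.

In the Weibull model, write $z=a\log x+b$ and $\ell=\log a+z-e^z-\log x$, which is concave in $(a,b)$. If $w$ and $w'$ are bounded, then
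$$\|\psi\|+x\|\psi'\|\le C(1+|\log x|)^2(1+x^C),$$
which gives (C.1–2). Finally, $\|s(x)\|\asymp e^z\log x$ as $x\to\infty$. Hence $z$ changes by $o(1)$ on the ball in (C.3), and that condition follows. ∎
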